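\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\proj}[1]{| #1 \rangle\langle #1 |}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Two-universal hashing QKD with an untrusted receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ostrev's two-universal hashing QKD protocol relies on a trusted quantum computer at each end. This paper shows that Bob's need not be trusted. The original protocol is insecure if Bob's device is malicious, but a change to its classical phase repairs this. The repaired protocol tolerates $r$ bit flips and $r$ phase flips on $n$ pairs, and for $\epsilon\le 1/16$ it gives an $\epsilon$-secure key of at least $n-2nh(r/n)-5\log_2(1/\epsilon)-10$ bits. This is within $\log_2(1/\epsilon)$ bits of Ostrev's key length for trusted devices. The proof assumes that Alice's apparatus and the classical computers are trusted, and that Bob's device is isolated and used for one run. The device may have any finite dimension and may measure its whole memory jointly after seeing its whole input. The known bound for BB84 against such a device has rate below $0.23$ and tolerates about $1.5\%$ errors. Here, with collective measurements, the rate is $1-2h(\delta)$ at error rate $\delta$, the threshold is $11\%$, and the finite size correction is $O(n^{-1})$.
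\end{abstract}

\section{Introduction}

\subsection{Motivation}

In quantum key distribution, Alice and Bob test the systems they have received in order to bound what an eavesdropper, Eve, knows about them. The usual test is random sampling, and its statistical uncertainty consumes much of the key when blocks are short. Ostrev \cite{ostrev} replaced sampling by the comparison of two random syndromes. From $n$ pairs with at most $r$ bit flips and $r$ phase flips, his protocol extracts
\begin{equation}\label{eq:ostrev}
n-2\lceil nh(r/n)+2\log(1/\epsilon)+5\rceil
\end{equation}
bits of $\epsilon$-secure key. Here $h$ is the binary entropy and logarithms are to base two. The loss relative to $n(1-2h(r/n))$ stays bounded as $n$ grows.

The price is that each party runs a large circuit on all $n$ qubits. Such hardware is hard to characterize, and imperfect devices are left as an open problem in \cite{ostrev}. This suggests a more radical question. What does the comparison of syndromes certify if Bob's quantum computer was built by Eve?

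There are two reasons to expect that it certifies very little. First, the proof in \cite{ostrev} uses an error string that is defined before the hash function is chosen. A malicious device may perform incompatible measurements for different hash functions, and then no such string exists. Second, the test is weak. The set of accepted syndrome differences has density polynomial in $\epsilon$ and $1/n$, so a device that guesses blindly passes far more often than once in $2^{\Omega(n)}$ runs. Nevertheless, the test would have to certify $\Omega(n)$ secret bits.

\subsection{Contributions}

This paper proves that the test certifies almost as much with an untrusted device as with a trusted one. The model is the one-sided device-independent model of \cite{tfkw}, and is stated in Section~\ref{sec:model}. Alice's apparatus is trusted. Bob's device is isolated, but is otherwise arbitrary. It is not assumed to hold qubits, to be memoryless, or to work in rounds.

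Theorem~\ref{thm:main} gives a protocol with the same quantum phase as in \cite{ostrev} that is secure in this model. For $\epsilon\le1/16$, its key length is at least
\begin{equation}\label{eq:ours}
n-2nh(r/n)-5\log(1/\epsilon)-10 .
\end{equation}
For example, take the satellite parameters considered in \cite{ostrev}, namely $n=3100$ and $r=140$, and take $\epsilon=10^{-10}$.
\begin{enumerate}
\item With both devices trusted, \eqref{eq:ostrev} gives $1310$ bits.
\item With Bob's device untrusted, the present protocol gives $1279$ bits.
\item With Bob's device untrusted, the bound of \cite{tfkw} for BB84 gives no key at this error rate, for any block size.
\end{enumerate}
The classical phase does have to change: Proposition~\ref{prop:attack} breaks the original protocol with a malicious device.

The main tool is a monogamy bound for hash tests, Theorem~\ref{thm:monogamy}. Its proof applies two-universality to operators instead of error strings. Acceptance is controlled by an operator on the systems of Alice and Bob. Eve's advantage against the final key is controlled by an operator on the systems of Alice and Eve. Either operator may have large norm, but their product has small norm.

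The same bound covers bounded leakage from the device, an imperfect final measurement by Alice, and the secrecy of Alice's key when Bob's classical computer is also untrusted. It also shows that $n$ EPR pairs, distilled by any untrusted hardware, yield $n-O(\log(1/\epsilon))$ key bits in this model. Alice's syndrome measurement is assumed ideal in all these results.

\subsection{Related work}

Verification of entanglement by random parities goes back to Lo and Chau \cite{lochau}. Security with an uncharacterized detector goes back to Mayers \cite{mayers}, and was developed through complementarity \cite{koashi}, entropic uncertainty relations \cite{tr,tlgr} and steering \cite{branciard}. These arguments need some independence between the detector's responses at different positions, such as absence of memory. Entropy accumulation \cite{eat,adfrv} allows memory, provided that the device answers each input before it receives the next. See \cite{bluhm} for recent computations of one-sided device-independent key rates.

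Closest to the present paper in its model is the work of Tomamichel, Fehr, Kaniewski and Wehner \cite{tfkw}. They proved security of BB84 against a device that receives all its inputs at once, by bounding the value of a monogamy-of-entanglement game. Alice's measurement in \cite{ostrev} is a measurement in a basis of subspace coset states. Monogamy games for these states were studied in \cite{cllz,cv}. They were applied to continuous variable QKD by Culf, Vidick and Albert \cite{cva}, and to QKD with a fully untrusted receiver by Broadbent and Culf \cite{bc}. Parallel protocols with both devices untrusted are known at small rates \cite{jms}. No earlier result known to the author attains the rate $1-2h(\delta)$ against a device that receives its whole input at once, or has a finite size loss independent of $n$ with an untrusted device.

Several ideas in the proof have precedents. Lemma~\ref{lem:bessel} is an operator form of the calculation behind leftover hashing \cite{rk,bfss} and the quantum Goldreich--Levin theorem \cite{ac}. Bounding monogamy by the norm of a product of operators is the method of \cite{tfkw}. The principle that success on a random challenge forces entanglement, which then excludes a third party, is used for uncloneable encryption in \cite{bhc}. The treatment of privacy amplification through distinguishing tests, without smoothing of states, was suggested by the approach of \cite{rt}.

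\subsection{Structure of the paper}

Section~\ref{sec:prelim} states the model and proves four lemmas on operators. Section~\ref{sec:protocol} presents the protocol, proves its security, and gives the attack on the original version. Section~\ref{sec:more} derives further consequences. Section~\ref{sec:comparison} compares the result with earlier bounds, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

All sets are finite and all Hilbert spaces have finite dimension. The operator norm is $\|\cdot\|$. Identity factors are often omitted, and a scalar in an operator inequality stands for that multiple of the identity. Alice's register $A$ has a distinguished orthonormal basis $\{\ket z:z\in\cZ\}$, which for qubits is the computational basis. If $W$ acts on $AE$, then $W_{z'z}=\bra{z'}W\ket z$ is an operator on $E$.

Let $B_r\subset\F_2^n$ be the set of strings of weight at most $r$. For $r\le n/2$ one has $|B_r|\le2^{nh(r/n)}$. Let $\Pi_{n,r}$ project on the span of the $n$-pair Bell states whose bit flip string $\alpha$ and phase flip string $\beta$ both lie in $B_r$.

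\subsection{Security with an untrusted device}\label{sec:model}

The assumptions are the following.
\begin{enumerate}
\item Alice receives $n$ qubits and performs the prescribed operations on them. The classical computers and random numbers of both parties are trusted. The classical channel is public and authenticated. Registers that the parties discard remain inaccessible to Eve.
\item Eve chooses a state $\rho_{ABE}$ before the random choices of the protocol are made. The system $B$, of any dimension, is held by Bob's device. Eve also chooses, for each possible input to the device, an arbitrary POVM on $B$ that determines its answer.
\item The device is isolated from the moment its input is announced. Until it answers, it receives nothing but that input. Nothing leaves it except its answer to Bob, and its memory is never made available to Eve.
\end{enumerate}
The last condition means that the results concern one run. Reuse of an untrusted device raises the separate problem of memory attacks \cite{bck}.

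The security criterion is the usual one. Let $\rho^{acc}_{KE'}$ be the subnormalized state, on acceptance, of Alice's $\ell$-bit key $K$ and of the system $E'$ consisting of $E$ and the transcript.

\begin{definition}
Alice's key is $\epsilon$-secret if, for all states and devices,
\begin{equation}\label{eq:secrecy}
\tfrac12\big\|\rho^{acc}_{KE'}-2^{-\ell}I_K\otimes\rho^{acc}_{E'}\big\|_1\le\epsilon .
\end{equation}
The protocol is $\epsilon$-correct if, for all states and devices, the probability of accepting with different keys is at most $\epsilon$. It is $\epsilon$-secure if replacing the accepted keys by a common independent uniform string always changes the joint state of the outputs and $E'$ by at most $\epsilon$ in trace distance.
\end{definition}

A protocol that is $\epsilon_1$-correct and $\epsilon_2$-secret is $(\epsilon_1+\epsilon_2)$-secure \cite[Lemma 1]{ostrev}.

\subsection{Two-universal hashing of operators}

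\begin{definition}
A random function $f:\cZ\to\cU$ is uniformly two-universal if there is a number $p\le1/|\cU|$ such that $\Pr(f(z)=f(z'))=p$ for all $z\ne z'$.
\end{definition}

A uniformly random matrix in $\F_2^{k\times n}$ has this property with $p=2^{-k}$. A uniformly random matrix of rank $k$ has it with $p=(2^{n-k}-1)/(2^n-1)$ \cite[Section 2.3]{ostrev}.

The first lemma will be applied once to Bob's device and once to Eve.

\begin{lemma}\label{lem:bessel}
Let $f:\cZ\to\cU$ be uniformly two-universal. For each value of $f$ and each $u\in\cU$, let $Q^f_u$ be a Hermitian operator on a fixed Hilbert space. Put
\begin{equation}
D_z=\E_f\Big[Q^f_{f(z)}-\frac1{|\cU|}\sum_uQ^f_u\Big].
\end{equation}
Then $\sum_zD_z^2\le\E_f\sum_u(Q^f_u)^2$.
\end{lemma}

\begin{proof}
Let $p_f$ be the probability of $f$. Define a real matrix with rows indexed by $z$ and columns by $(f,u)$:
\begin{equation}
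J_{z,(f,u)}=\sqrt{p_f}\,\big(\mathbf 1(f(z)=u)-|\cU|^{-1}\big).
\end{equation}
The $(z,z')$ entry of $JJ^T$ is $\Pr(f(z)=f(z'))-|\cU|^{-1}$. Thus $JJ^T$ equals $(1-p)I$ minus $(|\cU|^{-1}-p)$ times the all-ones matrix, and so $\|J\|\le1$. For any vector $v$, the contraction $J\otimes I$ maps $(\sqrt{p_f}\,Q^f_uv)_{f,u}$ to $(D_zv)_z$. Therefore $\sum_z\|D_zv\|^2\le\E_f\sum_u\|Q^f_uv\|^2$.
\end{proof}

The second lemma describes how the measurement of a hash value suppresses off-diagonal blocks.

\begin{lemma}\label{lem:offdiag}
Let $f:\cZ\to\cU$ be uniformly two-universal. Let $O$ be a random Hermitian operator on $AE$, jointly distributed with $f$. Suppose that always $O_{z'z}=0$ when $f(z)\ne f(z')$, and $(O^2)_{zz}\le\nu^2$ for all $z$, where $\nu\ge0$. Let $W$ be $\E\,O$ with its diagonal blocks replaced by zero. Then
\begin{equation}
\E\,O\le\nu+W,\qquad (W^2)_{zz}\le\nu^2/|\cU|\quad\text{for all }z .
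\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $v$ in $E$,
\begin{equation}\label{eq:column}
\sum_{z'}\|O_{z'z}v\|^2=\bra v(O^2)_{zz}\ket v\le\nu^2 .
\end{equation}
In particular $\|O_{zz}\|\le\nu$, which gives the first claim. For $z'\ne z$, the Cauchy--Schwarz inequality gives
\begin{equation}
\|W_{z'z}v\|^2=\big\|\E\big[\mathbf 1(f(z)=f(z'))\,O_{z'z}v\big]\big\|^2\le|\cU|^{-1}\,\E\|O_{z'z}v\|^2 .
\end{equation}
Sum over $z'\neq z$ and use \eqref{eq:column} to get the second claim.
\end{proof}

\subsection{Operators with a small product}

The next lemma is where the separation between Bob's device and Eve is exploited.

\begin{lemma}\label{lem:product}
Let $D=\sum_z\proj z\otimes D_z$ be Hermitian on $AB$, with $\sum_zD_z^2\le m$. Let $W$ be Hermitian on $AE$, with $(W^2)_{zz}\le\gamma$ for all $z$. Then, on $ABE$, $\|WD\|\le\sqrt{m\gamma}$.
\end{lemma}

\begin{proof}
Let $A'$ be a copy of $A$. Define $J:A\to AA'$ by $J\ket z=\ket z\ket z$, and define $S:A'B\to B$ by $S=\sum_z\bra z_{A'}\otimes D_z$. Then $D=SJ$. Since $S$ and $W$ act on disjoint systems, $WD=SWJ$. Finally,
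\begin{equation}
\|S\|^2=\|SS^\dagger\|=\Big\|\sum_zD_z^2\Big\|\le m,
\qquad
\|WJ\|^2=\Big\|\sum_z\proj z\otimes(W^2)_{zz}\Big\|\le\gamma .
\end{equation}
\end{proof}

\begin{lemma}\label{lem:two}
Let $D,W$ be Hermitian, let $\mu,\nu\ge0$, and let $\|WD\|\le\omega$ with $\omega>0$. If $\Gamma\ge0$ satisfies $\Gamma\le\mu+D$ and $\Gamma\le\nu+W$, then $\|\Gamma\|\le\mu+\nu+2\sqrt\omega$.
\end{lemma}

\begin{proof}
Let $\Theta$ project on the eigenvectors of $D$ with eigenvalue above $\sqrt\omega$, and let $\Theta^\perp=I-\Theta$. The first bound on $\Gamma$ gives $\|\Theta^\perp\Gamma\Theta^\perp\|\le\mu+\sqrt\omega$. Inverting $D$ on the range of $\Theta$ gives $\Theta=DS$ with $\|S\|\le1/\sqrt\omega$. Hence $\|W\Theta\|\le\sqrt\omega$, and the second bound gives $\|\Theta\Gamma\Theta\|\le\nu+\sqrt\omega$. Now
\begin{equation}
\|\Gamma\|\le\|\Gamma^{1/2}\Theta^\perp\Gamma^{1/2}\|+\|\Gamma^{1/2}\Theta\Gamma^{1/2}\|
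=\|\Theta^\perp\Gamma\Theta^\perp\|+\|\Theta\Gamma\Theta\| ,
\end{equation}
and the lemma follows.
\end{proof}

\section{The protocol and its security}\label{sec:protocol}

The protocol $\pi'(n,r,k,k',s)$ has block size $n$ and tolerates $r$ errors of each kind. The two syndromes have lengths $k$ and $k'$, and privacy amplification removes $s$ further bits. The key length is $\ell=n-k-k'-s$. For each $L\in\F_2^{k\times n}$ of rank $k$, fix a matrix $N\in\F_2^{(n-k)\times n}$ whose rows form a basis of $\ker L$.

\begin{enumerate}
\item Alice confirms that she has $n$ qubits. Bob confirms that his device is loaded and isolated.
\item Alice announces a uniformly random $L\in\F_2^{k\times n}$ of rank $k$.
\item Alice performs the projective measurement with projections $\sum_{z:Lz=u}\proj z$, and obtains $u_A$. She then measures each qubit in the basis $\ket+,\ket-$, obtains $x_A$, and keeps only $y_A=Nx_A$.
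\item Bob gives $L$ to his device, which returns $u_B\in\F_2^k$ and $y_B\in\F_2^{n-k}$. An honest device computes them as in step 3. Bob confirms that the device has answered. A missing answer is replaced by zeros at a fixed deadline.
\item Alice chooses independent uniformly random matrices $C\in\F_2^{k'\times(n-k)}$ and $P\in\F_2^{\ell\times(n-k)}$. She announces $u_A$, $C$, $v=Cy_A$ and $P$.
\item Bob checks that $u_A+u_B\in LB_r$, and that some $e\in NB_r$ satisfies $Ce=v+Cy_B$. He announces only whether both checks passed. If not, both parties abort.
\item Alice outputs $Py_A$. Bob outputs $P(y_B+e)$, using the first such $e$ in a fixed order.
\end{enumerate}

The honest quantum operations are those of \cite{ostrev}. The classical phase differs in three ways. The answer of the device is never published. The matrices $C$ and $P$ are chosen independently of everything that the device sees. Finally, $s$ additional bits are removed.

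\begin{theorem}\label{thm:main}
Let $0\le r\le n/2$, let $k,k',s$ and $\ell=n-k-k'-s$ be positive integers, and put $b=nh(r/n)$. In the model of Section~\ref{sec:model}, the protocol $\pi'(n,r,k,k',s)$ is $2^{b-k'}$-correct, and Alice's key is $\epsilon_{sec}$-secret with
\begin{equation}\label{eq:main}
\epsilon_{sec}=2^{b-k}+2^{-s/2-1}+2^{(b-k-s+2)/4}.
\end{equation}
If the device is honest, the protocol accepts the input $\rho_{AB}$ with probability at least $\Tr(\Pi_{n,r}\rho_{AB})$.
\end{theorem}

\begin{corollary}\label{cor:length}
Let $0<\epsilon\le1/16$, and suppose that \eqref{eq:ours} is positive. With
\begin{equation}
k=\lceil b+\log(1/\epsilon)+4\rceil,\quad k'=\lceil b+\log(1/\epsilon)+2\rceil,\quad s=\lceil3\log(1/\epsilon)+1\rceil,
\end{equation}
the protocol is $\epsilon$-secure in the same model, and its key length is at least \eqref{eq:ours}.
\end{corollary}

\begin{proof}
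The correctness error is at most $\epsilon/4$. The three terms of \eqref{eq:main} are at most $\epsilon/16$, $2^{-3/2}\epsilon^{3/2}\le0.089\,\epsilon$ and $2^{-3/4}\epsilon\le0.595\,\epsilon$. The four bounds sum to less than $\epsilon$. Also, $k+k'+s\le2b+5\log(1/\epsilon)+10$.
\end{proof}

\subsection{A monogamy bound for hash tests}\label{sec:monogamy}

Secrecy is proved for a more general experiment, which is also used in Section~\ref{sec:more}. It starts from any state $\rho_{ABE}$ and has the following ingredients.

\begin{enumerate}
\item There are independent random variables $f,g,\xi$. The functions $f:\cZ\to\cU$ and $g:\mathcal Y\to\{0,1\}^\ell$ are uniformly two-universal, and $\xi$ is any other public randomness.
\item Alice performs the projective measurement $\Pi^f_u=\sum_{z:f(z)=u}\proj z$. She then measures a POVM $\{F^f_y\}_{y\in\mathcal Y}$ that satisfies
\begin{equation}\label{eq:overlap}
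\bra zF^f_y\ket z\le c\qquad\text{for all }f,y,z .
\end{equation}
The two measurements together form the POVM $M^f_{u,y}=\Pi^f_uF^f_y\Pi^f_u$.
\item The run either aborts, or accepts with a public message $t\in\cT$. Given $f,\xi,u,y$, acceptance with message $t$ corresponds to an operator $R^{f,\xi,u,y}_t\ge0$ on $B$. There are operators $Q^f_u$ on $B$, independent of $\xi$ and $y$, and a number $m>0$ such that
\begin{equation}\label{eq:list}
\sum_tR^{f,\xi,u,y}_t\le Q^f_u\le I,\qquad\sum_uQ^f_u\le m .
\end{equation}
\item The key is $g(y)$. Eve receives $f,\xi,u,t,g$.
\end{enumerate}

Formally, the accepted state is
\begin{equation}\label{eq:state}
\rho^{acc}_{KE'}=\E_{f,\xi,g}\sum_{u,y,t}\proj{g(y)}\otimes\proj{f,\xi,u,t,g}\otimes
\Tr_{AB}\big[(M^f_{u,y}\otimes R^{f,\xi,u,y}_t)\rho_{ABE}\big].
\end{equation}
Condition \eqref{eq:list} holds, for example, if acceptance requires $u$ to be in a list of at most $m$ values that the device produces from $f$ alone. No relation between the operators for different $f$ is assumed.

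\begin{theorem}\label{thm:monogamy}
Put $\mu=m/|\cU|$ and $\nu=\frac12\sqrt{c\,|\cT|\,2^\ell}$. In the experiment above,
\begin{equation}
\tfrac12\big\|\rho^{acc}_{KE'}-2^{-\ell}I_K\otimes\rho^{acc}_{E'}\big\|_1\le\mu+\nu+2\mu^{1/4}\nu^{1/2}.
\end{equation}
\end{theorem}

The proof has three steps. The first bounds the trace distance by the norm of one positive operator $\Gamma$. The second bounds $\Gamma$ by an operator on $AB$, and the third bounds it by an operator on $AE$.

\begin{proposition}\label{prop:gamma}
There are Hermitian operators $Y^{f,\xi,u,t}_y$ on $E$ that satisfy
\begin{equation}\label{eq:Y}
\|Y^{f,\xi,u,t}_y\|\le1,\qquad\sum_y\big(Y^{f,\xi,u,t}_y\big)^2\le2^\ell/4,
\end{equation}
and such that the trace distance in Theorem~\ref{thm:monogamy} is at most $\|\Gamma\|$, where
\begin{equation}\label{eq:gamma}
\Gamma=\E_{f,\xi}\sum_{u,y,t}M^f_{u,y}\otimes R^{f,\xi,u,y}_t\otimes\big|Y^{f,\xi,u,t}_y\big| .
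\end{equation}
\end{proposition}

\begin{proof}
The two states have equal trace and are classical outside $E$. Their trace distance is therefore the difference of their expectations on a test that is block diagonal in the classical registers. Write its blocks as $0\le T^{f,\xi,u,t,g}_w\le I_E$, where $w$ is the value of the key. Define
\begin{equation}
Y^{f,\xi,u,t}_y=\E_g\Big[T^{f,\xi,u,t,g}_{g(y)}-2^{-\ell}\sum_wT^{f,\xi,u,t,g}_w\Big].
\end{equation}
This is a difference of two operators between $0$ and $I$, so its norm is at most one. For fixed $f,\xi,u,t$, apply Lemma~\ref{lem:bessel} to the function $g$ and the operators $T^{f,\xi,u,t,g}_w-I/2$. Their squares are at most $1/4$, which gives the second part of \eqref{eq:Y}.

The operators $M$ and $R$ in \eqref{eq:state} do not depend on $g$. Thus the trace distance equals
\begin{equation}
\E_{f,\xi}\sum_{u,y,t}\Tr\big[(M^f_{u,y}\otimes R^{f,\xi,u,y}_t\otimes Y^{f,\xi,u,t}_y)\rho_{ABE}\big].
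\end{equation}
Since $M,R\ge0$ and $Y\le|Y|$, this is at most $\Tr(\Gamma\rho_{ABE})\le\|\Gamma\|$.
\end{proof}

\begin{proposition}\label{prop:bob}
There is a Hermitian operator $D=\sum_z\proj z\otimes D_z$ on $AB$ with $\Gamma\le\mu+D$ and $\sum_zD_z^2\le m$.
\end{proposition}

\begin{proof}
In \eqref{eq:gamma}, use $|Y|\le I$, then sum over $t$ using \eqref{eq:list}, and then use $\sum_yM^f_{u,y}=\Pi^f_u$. The result is
\begin{equation}
\Gamma\le\E_f\sum_u\Pi^f_u\otimes Q^f_u=\sum_z\proj z\otimes\E_fQ^f_{f(z)} .
\end{equation}
Define $D_z$ from the operators $Q^f_u$ as in Lemma~\ref{lem:bessel}. By \eqref{eq:list}, $\E_fQ^f_{f(z)}\le\mu+D_z$. Since $(Q^f_u)^2\le Q^f_u$, the lemma gives $\sum_zD_z^2\le m$.
\end{proof}

\begin{proposition}\label{prop:eve}
There is a Hermitian operator $W$ on $AE$ with $\Gamma\le\nu+W$ and $(W^2)_{zz}\le\nu^2/|\cU|$ for all $z$.
\end{proposition}

\begin{proof}
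Define
\begin{equation}
V^{f,\xi,u}_y=\Big(\sum_t\big(Y^{f,\xi,u,t}_y\big)^2\Big)^{1/2},
\qquad
O^{f,\xi}=\sum_{u,y}M^f_{u,y}\otimes V^{f,\xi,u}_y .
\end{equation}
The square root is operator monotone, so $|Y^{f,\xi,u,t}_y|\le V^{f,\xi,u}_y$ for every $t$. Together with $\sum_tR^{f,\xi,u,y}_t\le I$, this gives $\Gamma\le\E_{f,\xi}O^{f,\xi}$. It remains to check the hypotheses of Lemma~\ref{lem:offdiag} for $O^{f,\xi}$.

The block $(O^{f,\xi})_{z'z}$ vanishes when $f(z)\ne f(z')$, because $M^f_{u,y}=\Pi^f_uF^f_y\Pi^f_u$.

Next, any POVM $\{M_i\}$ and Hermitian operators $V_i$ satisfy
\begin{equation}\label{eq:schwarz}
\Big(\sum_iM_i\otimes V_i\Big)^2\le\sum_iM_i\otimes V_i^2 .
\end{equation}
Indeed, take the isometry $J=\sum_i\ket i\otimes M_i^{1/2}\otimes I$ and the operator $V=\sum_i\proj i\otimes I\otimes V_i$. Then \eqref{eq:schwarz} reads $J^\dagger VJJ^\dagger VJ\le J^\dagger V^2J$, which follows from $JJ^\dagger\le I$. By \eqref{eq:schwarz}, \eqref{eq:overlap} and \eqref{eq:Y},
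\begin{equation}
\big((O^{f,\xi})^2\big)_{zz}\le\sum_y\bra zF^f_y\ket z\,\big(V^{f,\xi,f(z)}_y\big)^2
\le c\sum_t\sum_y\big(Y^{f,\xi,f(z),t}_y\big)^2\le\frac{c\,|\cT|\,2^\ell}4=\nu^2 .
\end{equation}
Lemma~\ref{lem:offdiag} now provides $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monogamy}]
Take $D$ and $W$ from Propositions~\ref{prop:bob} and~\ref{prop:eve}. Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:cancel}
\|WD\|\le\sqrt{m\nu^2/|\cU|}=\sqrt\mu\,\nu .
\end{equation}
Lemma~\ref{lem:two} gives $\|\Gamma\|\le\mu+\nu+2\mu^{1/4}\nu^{1/2}$, and Proposition~\ref{prop:gamma} completes the proof.
\end{proof}

Equation \eqref{eq:cancel} explains why tolerance of noise is paid for only once. Allowing $m$ syndromes gives the device a factor $m$, which is exponentially large. Alice's measurement of the syndrome takes a factor $|\cU|$ from Eve. Only the ratio appears in the bound.

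\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\emph{Secrecy.} Let $\{\Lambda^L_{u_B,y_B}\}$ be the POVM of the device on input $L$. Apply Theorem~\ref{thm:monogamy} with $f=L$, $\xi=C$, $g=P$, $u=u_A$, $y=y_A$ and $t=v$. Then $|\cU|=2^k$ and $|\cT|=2^{k'}$.

The operator $F^L_y$ is a sum of projections on $2^k$ vectors of the $\ket+,\ket-$ product basis. Hence \eqref{eq:overlap} holds with $c=2^{k-n}$.

The operator $R^{L,C,u,y}_t$ is zero unless $t=Cy$. In that case it is the sum of $\Lambda^L_{u_B,y_B}$ over the answers that pass both checks. It does not depend on $P$. Put
\begin{equation}
Q^L_u=\sum_{u_B\in u+LB_r}\ \sum_{y_B}\Lambda^L_{u_B,y_B}.
\end{equation}
Then $\sum_tR^{L,C,u,y}_t\le Q^L_u\le I$ and $\sum_uQ^L_u=|LB_r|\,I\le2^b$. Thus \eqref{eq:list} holds with $m=2^b$, and
\begin{equation}
\mu=2^{b-k},\qquad\nu=\tfrac12\sqrt{2^{k-n+k'+\ell}}=2^{-s/2-1}.
\end{equation}
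On acceptance the transcript is determined by $L,C,u_A,v,P$. Theorem~\ref{thm:monogamy} therefore gives \eqref{eq:main}.

\emph{Correctness.} This is the union bound of \cite[Theorem 1]{ostrev}. If the parties accept with different keys, then some $e\in NB_r$ other than $y_A+y_B$ satisfies $Ce=C(y_A+y_B)$. The matrix $C$ is independent of $(L,y_A,y_B)$, whatever the device does. This event therefore has probability at most $|B_r|2^{-k'}\le2^{b-k'}$.

\emph{Robustness.} Suppose that the device is honest. For rows $a$ of $L$ and $d$ of $N$, the Pauli operators $Z^a$ and $X^d$ commute, because $a\cdot d=0$. So $u_A+u_B$ and $y_A+y_B$ are the joint outcomes of the observables $Z^a\otimes Z^a$ and $X^d\otimes X^d$ on $\rho_{AB}$. These observables are diagonal in the Bell basis. Hence, for each $L$, the pair $(u_A+u_B,y_A+y_B)$ is distributed as $(L\alpha,N\beta)$, where $(\alpha,\beta)$ is the outcome of a Bell measurement on $\rho_{AB}$. Both checks pass when $\alpha,\beta\in B_r$, and this has probability $\Tr(\Pi_{n,r}\rho_{AB})$. \qed

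\subsection{Why the classical phase has to change}

In the protocol $\pi(n,k,r)$ of \cite{ostrev}, the first syndrome uses a random matrix $L_1$ of rank $k$. Given $L_1$, the rows of two further public matrices $M_2\in\F_2^{k\times n}$ and $M_3\in\F_2^{(n-2k)\times n}$ form a uniformly random basis of $\ker L_1$. Alice announces $v_A=M_2x_A$, and her key is $w_A=M_3x_A$. The protocol accepts if $u_A+u_B\in L_1B_r$ and $M_2(x_A+x_B)\in M_2B_r$.

\begin{proposition}\label{prop:attack}
Let $r\le n/2$ and $2nh(r/n)<2k<n$. With an untrusted device, $\pi(n,k,r)$ is not $\epsilon$-secure for any $\epsilon<1/8$. This holds even if the device sees only $L_1$ and Bob announces only whether he accepts.
\end{proposition}

\begin{proof}
Eve supplies perfect EPR pairs. The device measures honestly and obtains $u_B=u_A$ and $x_B$. Let $d$ be the first nonzero vector of $\ker L_1$. The bit $d\cdot x_B$ equals $d\cdot x_A$, and is uniform and independent of the matrices. If it is zero, the device answers honestly and the protocol accepts. If it is one, the device adds to $u_B$ a vector outside $L_1B_r$, and the protocol aborts. Such a vector exists because $|B_r|<2^k$.

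Write $d=M_2^Ta+M_3^Ta'$. Eve knows $a$ and $a'$, and
\begin{equation}
\Pr(a'=0)=\frac{2^k-1}{2^{n-k}-1}\le\frac12 .
\end{equation}
Consider the event that the protocol accepts, $a'\ne0$, and $a\cdot v_A+a'\cdot w_A=0$. Its probability is $\Pr(a'\ne0)/2$ for the real key and $\Pr(a'\ne0)/4$ for an ideal key. The difference is at least $1/8$.
\end{proof}

\section{Further consequences}\label{sec:more}

The first consequence relaxes the assumptions on isolation and on Alice's final measurement.

\begin{corollary}\label{cor:imperfect}
Modify the model as follows. Alice's final measurement in step 3 is a product of binary qubit POVMs whose elements have diagonal entries at most $c_1$ in the computational basis. While computing its answer, the device may send $q$ bits and $q'$ qubits to Eve, but it still receives nothing. Then the correctness and secrecy bounds of Theorem~\ref{thm:main} hold with $s$ replaced in \eqref{eq:main} by $s-n\log(2c_1)-q-2q'$.
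\end{corollary}

\begin{proof}
Add to $\rho_{ABE}$ a further $q'$ EPR pairs between the device and Eve, and let the device teleport its qubits. The leakage then consists of $q+2q'$ classical bits, which are part of the outcome of the device's POVM. Include them in $t$, so that $|\cT|=2^{k'+q+2q'}$. Each $y$ has $2^k$ preimages under $N$, so \eqref{eq:overlap} holds with $c=2^kc_1^n$. The secrecy and correctness arguments of Section~\ref{sec:mainproof} are otherwise unchanged.
\end{proof}

Next, Bob's classical computer can be removed from the assumptions needed for secrecy, as in the receiver-independent setting of \cite{bc}. Fix $1\le k_0<k$, and replace steps 4 to 7 by the following. Alice announces the first $k_0$ bits of $u_A$. Bob replies with a guess for the other $k-k_0$ bits. Alice aborts if the guess is wrong. Otherwise she announces $C$, $Cy_A$ and $P$, and outputs $Py_A$.

\begin{corollary}\label{cor:receiver}
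Suppose that, once $L$ is announced, Bob's laboratory sends and receives only the messages of this variant. Whatever it does internally, Alice's key satisfies \eqref{eq:main} with $b$ replaced by $k_0$. If the input is supported on the range of $\Pi_{n,r}$, an honest Bob passes and recovers the key with probability at least $1-|B_r|(2^{-k_0}+2^{-k'})$.
\end{corollary}

\begin{proof}
Write $u=(u',u'')$, where $u'$ has $k_0$ bits. Let $Q^L_u$ be the POVM element for the reply $u''$ on input $(L,u')$. Then $\sum_uQ^L_u=2^{k_0}$. Apply Theorem~\ref{thm:monogamy} with $R^{L,C,u,y}_t=\mathbf 1(t=Cy)\,Q^L_u$. On acceptance, Bob's reply is part of $u$, which the theorem already gives to Eve.

An honest Bob measures as in step 3. He decodes $\alpha\in B_r$ from the first $k_0$ bits of $L\alpha=u_A+u_B$, and uses it to compute the rest of $u_A$. He then decodes $N\beta\in NB_r$ from $C(y_A+y_B)$. The first $k_0$ rows of $L$ form a uniformly random matrix of full rank, so two union bounds give the stated probability.
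\end{proof}

Finally, the noise need not be described by Hamming balls.

\begin{corollary}\label{cor:distill}
Let $\epsilon\le1/16$ and $n>5\log(1/\epsilon)+10$. Suppose that an LOCC protocol maps a bipartite state to within trace distance $\eta$ of $n$ EPR pairs. Follow it by the protocol of Corollary~\ref{cor:length} with $r=0$. The result is an $\epsilon$-secure protocol with at least $n-5\log(1/\epsilon)-10$ key bits, which accepts that state with probability at least $1-\eta$ when all hardware is honest. Security needs the assumptions of Section~\ref{sec:model} only for the second stage. In particular, for every state, every key rate below its two-way distillable entanglement is achievable in this model.
\end{corollary}

\begin{proof}
Assign to Eve the transcript of the distillation and the distillation hardware on Alice's side. Assign the hardware on Bob's side to his device. The first stage is then just a way of preparing $\rho_{ABE}$ before $L$ is chosen, and Corollary~\ref{cor:length} holds for all such states. Perfect EPR pairs are accepted with probability one. For the last claim, apply the first to many copies of the state, with $\epsilon=1/n$.
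\end{proof}

\section{Comparison with previous work}\label{sec:comparison}

\subsection{Key rate relative to trusted devices}

Fix $\delta=r/n$. The rate given by \eqref{eq:ostrev} is at most $1-2h(\delta)-(4\log(1/\epsilon)+10)/n$. The rate given by Corollary~\ref{cor:length} is at least
\begin{equation}
1-2h(\delta)-\frac{5\log(1/\epsilon)+10}{n}.
\end{equation}
Distrust of Bob's device thus leaves the asymptotic rate, the error threshold and the order of convergence of \cite{ostrev} unchanged. By comparison, bounds obtained from entropy accumulation have a correction of order at least $n^{-1/2}$, and they require sequential inputs.

\subsection{Key rate relative to monogamy games}

In the model of Section~\ref{sec:model}, the asymptotic rate proved for BB84 in \cite{tfkw} is
\begin{equation}
-\log\Big(\frac12+\frac1{2\sqrt2}\Big)-2h(\delta)\approx0.228-2h(\delta),
\end{equation}
which vanishes near $\delta=1.5\%$. The rate $1-2h(\delta)$ vanishes near $11\%$. The hardware requirements differ, since BB84 needs only single qubit measurements.

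A proof through a monogamy game bounds the probability that the device passes and Eve guesses the raw key. The certified min-entropy is the negative logarithm of that probability. Even the exact value of the coset game would not give Theorem~\ref{thm:main} in this way. To see this, take $r=0$. Let Eve hold the other halves of Alice's EPR pairs, and let the device guess $u_A$. They win together with probability $2^{-k}$. The game therefore certifies at most $k$ bits, in a raw key of $n-k$ bits. This limits the rate to $1/2$ for every $k$, and to $o(1)$ for the value of $k$ in Corollary~\ref{cor:length}. Theorem~\ref{thm:monogamy} instead charges such strategies to the term $\mu$ of the security parameter.

\section{Conclusion and open problems}\label{sec:conclusion}

A comparison of random syndromes remains a sound test when one of the two syndromes comes from an isolated but otherwise arbitrary device. With a modified classical phase, this costs at most $\log(1/\epsilon)$ key bits relative to \cite{ostrev}. The test is a useful one even though a blind guess passes it with probability far above $2^{-\Omega(n)}$.

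The first open problem concerns Alice. Corollary~\ref{cor:imperfect} allows an imperfect final measurement, but Lemma~\ref{lem:offdiag} uses the exact block structure of her syndrome measurement. Which faults in that circuit can be tolerated with a loss independent of $n$?

The second concerns the coefficient $5$ of $\log(1/\epsilon)$, which is not claimed to be optimal. Without the last term of \eqref{eq:main} it would be $4$. Is that term attained by an attack?

Finally, the honest decoder in step 6 searches through a Hamming ball, as in \cite{ostrev}, and is not efficient. Corollaries~\ref{cor:receiver} and~\ref{cor:distill} show that secrecy does not depend on the decoder, so any practical distillation scheme may be used in its place. It remains to determine which schemes give the best keys at block sizes of a few thousand.

\end{document}
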